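# Local SGD in Overparameterized Linear Regression: Matching Risk Bounds for Any Number of Nodes and Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the excess risk of averaged constant stepsize local SGD for least squares over a Hilbert space, when $M$ nodes synchronize $R$ times, once every $K$ steps. Our upper and lower bounds hold for every spectrum, target and noise level. They cover all stepsizes up to the inverse of the top eigenvalue of the Hessian, including those at which the local runs diverge in mean square. The bounds agree up to constant factors and a constant rescaling of the stepsize. For $R=1$ they remove a factor $M$ from the main bound of Nguyen, Kirst and Mücke. We derive the optimally tuned rates for spiked and polynomial spectra. We also show that local SGD is never worse than minibatch SGD, up to constants, once $K$ reaches the stable rank of the Hessian, and that this threshold is sharp.

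## 1 INTRODUCTION

Linear regression is the standard test case for the implicit regularization of stochastic gradient descent (SGD). On one machine, averaged constant stepsize SGD was analyzed in [DB16, JKK+18]. Matching bounds in terms of the spectrum of the Hessian $\mathbf H$ were proved in [ZWB+21] for stepsizes $\gamma\lesssim1/\operatorname{tr}\mathbf H$. Recently, [ZLG26] obtained matching bounds, also for tail averaging, whenever a spectral feedback coefficient stays below one.

For distributed data, the cheapest strategy is to run SGD on every node and average once [JKK+18, LC18]. Nguyen, Kirst and Mücke [NKM22] carried the bounds of [ZWB+21] over to this estimator, which they call DSGD. Their upper bound requires $\gamma\lesssim1/\operatorname{tr}\mathbf H$, and they show that it meets their lower bound under a restriction on the number of nodes.

Repeated averaging has mostly been studied through worst-case guarantees [DP19, WPS+20, SCBG24]. For quadratics with uniformly bounded gradient variance, the guarantee of [WPS+20] does not depend on the frequency of communication and beats that of minibatch SGD. In regression, however, the gradient variance grows with the current error. Averaging can then permit larger stepsizes, as [VHJ22] showed in an isotropic model. An exact criterion for asymptotic mean-square stability on random quadratics is given in [SGT+26], in terms of the spectral radius of a second moment map. That paper shows that stability may require exponentially many nodes in the number of local steps, and it reviews related second moment computations of Agarwala. To our knowledge, matching finite sample risk bounds for repeated averaging have not been available.

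**Contributions.** We prove such bounds for any numbers of nodes, local steps and rounds, with no stability assumption. Communication enters through one explicit amplification factor. For DSGD, this improves the main theorem of [NKM22] under the same assumptions, extends it beyond the trace condition, and shows that the result is sharp for every $M$.

Since unstable stepsizes are covered, we can optimize the true risk over the stepsize. This gives necessary and sufficient conditions on the numbers of nodes and rounds for attaining the single machine rate. It also gives an instance-wise comparison with minibatch SGD.

**Organization.** Section 2 describes the algorithm, Section 3 states and discusses the bounds, and Section 4 treats minibatch SGD. All proofs are in the Appendix.

**Notation.** We write $\|w\|_{\mathbf A}^2=\langle w,\mathbf Aw\rangle$, and $\preceq$ is the positive semidefinite (PSD) order. Time indices start at $0$. Constants hidden in $\lesssim,\gtrsim,\simeq$ depend only on the moment constants $\tau,\theta$ below and, for polynomial spectra, on the exponent $\alpha$.

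## 2 SETUP

### 2.1 Linear regression

Let $x$ take values in a real separable Hilbert space $\mathcal H$ and let $y\in\mathbb R$. Let $w^*$ be the minimum norm minimizer of $L(w)=\frac12\mathbb E(y-\langle w,x\rangle)^2$, and put $\epsilon=y-\langle w^*,x\rangle$. Optimality of $w^*$ gives $\mathbb E[\epsilon x]=0$.

### 2.2 Local SGD

Fix integers $M,K,R\ge1$ and put $N=RK+1$ and $n=MN$. An i.i.d. sample of size $n$ is split evenly over $M$ nodes. Starting from $w_0^{(m)}=0$, node $m$ computes
$$w^{(m)}_{t+1}=w^{(m)}_t-\gamma\big(\langle w^{(m)}_t,x^{(m)}_t\rangle-y^{(m)}_t\big)x^{(m)}_t,\qquad t<RK .$$
Whenever $K$ divides $t+1$, all the $w_{t+1}^{(m)}$ are replaced by their mean over $m$. The estimator and its excess risk are
$$\bar w=\frac1n\sum_{m=1}^M\sum_{t<N}w_t^{(m)},\qquad \mathcal E(\gamma)=\mathbb E L(\bar w)-L(w^*).$$
For $R=1$ this is exactly the DSGD estimator of [NKM22]. As there, the last sample of each node is unused. For $K=1$ it is SGD with batch size $M$.

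## 3 MAIN RESULTS

Define $\mathbf H=\mathbb E[x\otimes x]$, $\ \mathbf M(\mathbf A)=\mathbb E[\langle x,\mathbf Ax\rangle\,x\otimes x]$ and $\boldsymbol\Sigma=\mathbb E[\epsilon^2x\otimes x]$. The upper bound uses the assumptions of [ZWB+21, NKM22].

**Assumption 3.1 (Second Moments).** $\mathbb Ey^2<\infty$ and $0<\operatorname{tr}\mathbf H<\infty$.

**Assumption 3.2 (Fourth Moments).** $\mathbf M(\mathbf A)\preceq\tau\operatorname{tr}(\mathbf H\mathbf A)\mathbf H$ for all PSD $\mathbf A$.

**Assumption 3.3 (Noise).** $\boldsymbol\Sigma\preceq\sigma^2\mathbf H$.

Let $\lambda_1\ge\lambda_2\ge\dots$ be the nonzero eigenvalues of $\mathbf H$, with eigenvectors $v_j$, and let $w_j^*=\langle w^*,v_j\rangle$. **Throughout, $0<\gamma\le1/\lambda_1$.** With $T=\gamma N$, set
$$B=\sum_j\frac{\lambda_j(w_j^*)^2}{\max\{1,T\lambda_j\}^2},\qquad S=\sum_j\frac{\lambda_j(w_j^*)^2}{\max\{1,T\lambda_j\}},\qquad V=\frac1n\sum_j\min\{1,T\lambda_j\}^2 .$$
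Splitting these sums at $k^*=\max\{k:\lambda_k\ge1/T\}$ gives the quantities of [NKM22]. Their main theorem states that, for $R=1$ and $\gamma\tau\operatorname{tr}\mathbf H<1$,
$$\mathcal E(\gamma)\le2B+\frac{2(\sigma^2+2\tau MS)\,V}{1-\gamma\tau\operatorname{tr}\mathbf H}.\tag{3.1}$$

We need one further quantity. For $z\ge0$ let
$$\psi(z)=\sum_j\frac{\gamma^2\lambda_j^2}{z+\gamma\lambda_j}.$$
This function is continuous and decreases strictly from $\gamma\operatorname{tr}\mathbf H$ to $\psi(\infty)=0$, while $z\psi(z)$ is nondecreasing.

**Definition 3.4 (Amplification Factor).** For $a>0$, the local and global growth rates are
$$\mu_a=\min\{z\ge0:\ a\psi(z)\le1\},\qquad \nu_a=\min\Big\{z\ge0:\ a\psi(z)\Big(\frac{1+\mu_a}{1+z}\Big)^{K-1}\le M\Big\}.$$
Note that $\nu_a\le\mu_a$. The amplification factor is
$$\Lambda_a(\gamma)=(1+\mu_a)^{K-1}(1+\nu_a)^{(R-1)K}.$$

The rate $\mu_a$ describes how the fluctuations of a node grow within a round. The rate $\nu_a$ describes the growth that survives averaging.

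### 3.1 Upper Bound

**Theorem 3.5 (Upper Bound).** Under Assumptions 3.1–3.3, for all $M,K,R\ge1$,
$$\mathcal E(\gamma)\le\tfrac12B+2(\sigma^2+\tau S)\,V\,\Lambda_{4\tau}(\gamma).$$
If $\gamma\tau\operatorname{tr}\mathbf H<1$, then also
$$\mathcal E(\gamma)\le\tfrac12B+\frac{(\sigma^2+\tau S)\,V}{1-\gamma\tau\operatorname{tr}\mathbf H}.\tag{3.2}$$

Inequality (3.2) replaces $MS$ in (3.1) by $S$. The first inequality needs no trace condition on the stepsize. The next result identifies when its amplification factor is bounded.

**Proposition 3.6 (Stable Stepsizes).** With $1/0=\infty$, let
$$\rho=\max\Big\{\psi\Big(\frac1{K-1}\Big),\ \frac1M\psi\Big(\frac1{RK-1}\Big)\Big\}.$$
Then $\Lambda_a\ge\max\{1,a\rho\}$. If $a\rho\le1/e$, then $\Lambda_a\le e^2$.

Since $\psi(1/l)\simeq\gamma\sum_j\lambda_j\min\{1,\gamma l\lambda_j\}$, the trace is replaced by two truncated traces. The first refers to the length of a round. The second refers to the whole run and is divided by $M$.

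### 3.2 Lower Bound

**Assumption 3.7 (Fourth Moment Lower Bound).** For some $\theta>0$ and all PSD $\mathbf A$, $\ \mathbf M(\mathbf A)-\mathbf H\mathbf A\mathbf H\succeq\theta\operatorname{tr}(\mathbf H\mathbf A)\mathbf H$.

**Assumption 3.8 (Well-Specified Noise).** $\mathbb E[\epsilon\mid x]=0$ and $\mathbb E[\epsilon^2\mid x]=\sigma^2$.

A centered Gaussian design has $\tau=3$ and $\theta=1$. In the rest of the main text all five assumptions are in force.

**Theorem 3.9 (Lower Bound).** For all $M,K,R\ge1$,
$$\mathcal E(\gamma)\ge\tfrac18B+\tfrac1{4608}(\sigma^2+\theta S)\,V\,\Lambda_{\theta/16}(\gamma).$$

**Corollary 3.10 (Matching Bounds).** Let
$$\mathcal F(\gamma)=B+(\sigma^2+S)V\Lambda_1(\gamma),\qquad c=\min\{1/(4\tau),\ \theta/16\}.$$
Then $\mathcal E(c\gamma)\lesssim\mathcal F(\gamma)$ and $\mathcal F(c\gamma)\lesssim\mathcal E(\gamma)$. Hence, for a fixed law of $(x,\epsilon)$ and any set $W$ of targets,
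$$\mathcal E^*(W):=\inf_\gamma\sup_{w^*\in W}\mathcal E(\gamma)\ \simeq\ \inf_\gamma\sup_{w^*\in W}\mathcal F(\gamma).$$

The rescaling of $\gamma$ cannot be dropped. Take $\mathcal H=\mathbb R$, $\sigma=0$ and $\mathbf H=\gamma=w^*=M=1$. Then $2\mathcal E=N^{-2}\sum_{t<N}(\mathbb Ex^4-1)^t$. Two designs that satisfy the assumptions with the same $\tau,\theta$ can therefore have exponentially different risks at the same stepsize.

### 3.3 Rates of convergence for specific distributions

In this subsection $\sigma=1$ and $W$ is the unit ball.

**Corollary 3.11 (Spiked Covariance Model).** Let $\lambda_j=1/\tilde d$ for $j\le\tilde d$ and $\lambda_j=1/(d-\tilde d)$ for $\tilde d<j\le d$, where $\tilde d\le\sqrt n$ and $d-\tilde d\ge n$. Put
$$\chi=\Big(1+\frac M{\tilde dR}\Big)^{1/K}-1,\qquad\gamma_*^2=\min\big\{\tilde d^2,\ \max\{1,\tilde d\chi\}\big\}.$$
Then
$$\mathcal E^*(W)\simeq\mathcal E^*(\{v_1\})\simeq\frac{\tilde d}n+\min\Big\{\frac1{\tilde d},\ \frac{\tilde d}{\gamma_*^2N^2}\Big\}.$$
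In particular, the single machine rate $\tilde d/n$ holds for every $R$ if $M\lesssim\sqrt n$. If $\tilde d=o(\sqrt n)$ and $M/\sqrt n\to\infty$, it holds if and only if $M\lesssim\tilde d\sqrt n$ and, whenever $K\ge2$, $R\gtrsim M/\tilde d$.

Thus communication can raise the admissible number of nodes from $\sqrt n$ to $\tilde d\sqrt n$.

Large stepsizes can help even with one round. For $R=1$, $N=\tilde d$ and $M=\tilde d^2$, the tuned risk has order $1/(\tilde d\log\tilde d)$. For $w^*=v_1$, every $\gamma\lesssim1/\operatorname{tr}\mathbf H$ leaves $B\simeq1/\tilde d$.

**Corollary 3.12 (Polynomial Decay).** Let $\lambda_j=j^{-\alpha}$ for $j\le d$, where $d\ge n$.

a) If $\alpha>1$, with $d=\infty$ allowed, then for every $R$
$$\mathcal E^*(W)\simeq n^{-\frac\alpha{1+\alpha}}+\frac Mn .$$

b) If $\frac12<\alpha<1$ and $d<\infty$, then
$$\mathcal E^*(W)\simeq n^{-\frac\alpha{1+\alpha}}+\frac1{RK^\alpha\min\{K,\ell\}^{1-\alpha}},\qquad \ell=\log\Big(e+\frac n{(RK^\alpha)^{1+1/\alpha}}\Big).$$

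In case a), the condition $M\lesssim n^{1/(1+\alpha)}$ of [NKM22] is necessary for the single machine rate, however often the nodes communicate. In case b), that rate holds exactly when
$$M\lesssim n^{\frac\alpha{1+\alpha}}R^{\frac{1-\alpha}\alpha}.$$
The constants do not depend on $d$, although $\operatorname{tr}\mathbf H\simeq d^{1-\alpha}$ is unbounded.

### 3.4 Discussion

**Comparison to DSGD.** The factor $M$ in (3.1) can change the rate. Take $\lambda_j=j^{-\alpha}$ with $\alpha>1$, $w^*=v_1$, $\sigma=1$, $\gamma=1/(2\tau\operatorname{tr}\mathbf H)$ and $N\simeq n^{\alpha/(2\alpha+1)}$. Then $B\simeq N^{-2}$, $S\simeq N^{-1}$ and $V\simeq N^{1/\alpha}/n$. The true risk has order $n^{-2\alpha/(2\alpha+1)}$, whereas (3.1) gives $n^{-(2\alpha-1)/(2\alpha+1)}$.

The loss arises because [NKM22] apply Jensen's inequality to the noiseless process, whose fluctuations in fact average out across nodes. Removing it is the elementary part of our result. The main work lies in the lower bound for repeated averaging and unstable stepsizes.

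**Comparison to single machine SGD.** For $M=1$ and bounded amplification, we recover the form of the uniform averaging bounds in [ZWB+21, ZLG26]. The reduction of SGD to a scalar Volterra relation is a known technique [PLPP21, VKY23, ZLG26]. So is reading a growth rate off its generating function [VKY23]. Synchronization destroys the convolution structure of this relation. We handle it with two nested renewal estimates, one within rounds and one across rounds, both valid at every finite horizon.

**Comparison to stability criteria.** Our global rate vanishes exactly when $M\ge a\gamma\operatorname{tr}(\mathbf H)(1+\mu_a)^{K-1}$. This is consistent with the exponential node requirement in [SGT+26], whose model is more general and includes outer momentum. Our theorems also quantify the finite sample risk on both sides of this boundary.

## 4 COMPARISON OF LOCAL SGD AND MINIBATCH SGD

With the same data and communication, the nodes could take $R$ steps with batch size $MK$. This is the algorithm of Section 2.2 with $(M,K,R)$ replaced by $(MK,1,R)$. For a fixed problem, let $\mathcal E^*_{\rm loc}$ and $\mathcal E^*_{\rm mb}$ be the two risks, each minimized over $\gamma\le1/\lambda_1$. Let $\operatorname{sr}(\mathbf H)=\operatorname{tr}(\mathbf H^2)/\lambda_1^2$ be the stable rank.

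**Theorem 4.1 (Comparison with Minibatch SGD).**

a) For every problem and all $M,K,R$,
$$\mathcal E^*_{\rm loc}\lesssim\max\Big\{1,\frac{\operatorname{sr}(\mathbf H)}K\Big\}\,\mathcal E^*_{\rm mb}.$$

b) Let $\tilde d\ge K\ge2$ be integers and put $u=\tilde d/K$. There are $M$, $R$ and a Gaussian problem with $\tilde d\le\operatorname{sr}(\mathbf H)\le\tilde d+1$ for which $\mathcal E^*_{\rm loc}\gtrsim\sqrt u\,\mathcal E^*_{\rm mb}$. If $K\ge\log(1+u)$, then $\sqrt u$ can be replaced by $u/\log(1+u)$.

So the advantage of local SGD under bounded gradient variance [WPS+20] does not carry over to all least squares problems. For $K\ge2$, local SGD is uniformly competitive precisely when $K\gtrsim\operatorname{sr}(\mathbf H)$.

It can then be much better. In Corollary 3.12 b) with $d\ge2n$, the stable rank is bounded. Up to the logarithm, the second term of the rate is $1/R$ for minibatch SGD, $1/(RK)^\alpha$ for one-shot averaging, and $1/(RK^\alpha)$ for local SGD.

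## 5 Summary

The risk of local SGD is described by $B+(\sigma^2+S)V\Lambda_1$, up to constants and a constant rescaling of the stepsize. For given $M$ and $N$, the frequency of communication affects only the last factor. It improves the tuned rate only by making larger stepsizes affordable. Our results concern identically distributed nodes, uniform iterate averaging and constant stepsizes $\gamma\le1/\lambda_1$.

## A PROOFS SECTION 3 (BOUNDS FOR LOCAL SGD)

### A.1 Proofs Upper Bound

#### A.1.1 Bias-Variance Decomposition

Put $\mathbf D=\mathbf I-\gamma\mathbf H$ and $q_j=(1-\gamma\lambda_j)^2\in[0,1)$. With $0^0=1$, define
$$b_t=\|\mathbf D^tw^*\|^2_{\mathbf H},\qquad\kappa(t)=\sum_j\gamma^2\lambda_j^2q_j^t,\qquad \omega(t,s)=\begin{cases}1,&\lfloor s/K\rfloor=\lfloor t/K\rfloor,\\1/M,&\text{otherwise.}\end{cases}$$
Since $\gamma\lambda_j\le1-q_j\le2\gamma\lambda_j$, we have for $z\ge0$
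$$\hat\kappa(z):=\sum_{t\ge0}\frac{\kappa(t)}{(1+z)^{t+1}}=\sum_j\frac{\gamma^2\lambda_j^2}{1+z-q_j}\in\big[\tfrac12\psi(z),\ \psi(z)\big].\tag{A.1}$$

For $c\in[0,1]$ and integers $l\ge1$,
$$\tfrac12\min\{1,lc\}\le1-(1-c)^l\le\min\{1,lc\}.$$
We apply this in each eigendirection. For $1\le l\le N$ it gives
$$\frac B4\le\Big\|\frac1N\sum_{t<N}\mathbf D^tw^*\Big\|^2_{\mathbf H}\le B,\qquad\frac{l^2}{4N^2}\,nV\le\sum_j\big(1-(1-\gamma\lambda_j)^l\big)^2\le nV.\tag{A.2}$$
Since $2RK\ge N$, it also shows that $\sum_{t<RK}q_j^t$ lies between $\frac14\min\{N,1/(\gamma\lambda_j)\}$ and $\min\{N,1/(\gamma\lambda_j)\}$. Hence
$$\tfrac14NS\le\sum_{t<RK}b_t\le NS.\tag{A.3}$$

**Lemma A.1.**

a) Under Assumptions 3.1–3.3 there are numbers $u_t\ge0$, $t<RK$, with
$$u_t\le2\sigma^2+2\tau b_t+\tau\sum_{s<t}\omega(t,s)\kappa(t-1-s)u_s,\qquad\mathcal E(\gamma)\le\frac B2+\frac V{2N}\sum_{t<RK}u_t .$$

b) Under all five assumptions there are numbers $u_t\ge0$, $t<RK$, with
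$$u_t\ge\sigma^2+\theta b_t+\theta\sum_{s<t}\omega(t,s)\kappa(t-1-s)u_s,\qquad\mathcal E(\gamma)\ge\frac B8+\frac V{32N}\sum_{t<RK}\Big(1-\frac t{RK}\Big)^2u_t .$$

*Proof.* Let $\eta_t^{(m)}=w_t^{(m)}-w^*$. A local step maps $\eta_t^{(m)}$ to $\mathbf D\eta_t^{(m)}+\gamma\xi_t^{(m)}$, where
$$\xi_t^{(m)}=(\mathbf H-x_t^{(m)}\otimes x_t^{(m)})\eta_t^{(m)}+\epsilon_t^{(m)}x_t^{(m)}.$$
These vectors are square integrable by induction, since $\mathbb E\|x\|^4\le\tau(\operatorname{tr}\mathbf H)^2$ and $\mathbb E\epsilon^2\|x\|^2\le\sigma^2\operatorname{tr}\mathbf H$.

Given all samples with time index below $t$, the vectors $\xi_t^{(1)},\dots,\xi_t^{(M)}$ are centered and independent. Thus noise vectors with different pairs $(t,m)$ are uncorrelated. By symmetry, $\mathbf C_t=\mathbb E[\xi_t^{(m)}\otimes\xi_t^{(m)}]$ does not depend on $m$. The node average $\bar\xi_t$ has covariance $\mathbf C_t/M$.

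With $t_0=K\lfloor t/K\rfloor$, unrolling the recursion gives
$$\eta_t^{(m)}=-\mathbf D^tw^*+\zeta_t^{(m)},\qquad\zeta_t^{(m)}=\gamma\sum_{s<t_0}\mathbf D^{t-1-s}\bar\xi_s+\gamma\sum_{t_0\le s<t}\mathbf D^{t-1-s}\xi_s^{(m)}.$$
Consequently
$$\Delta_t:=\mathbb E\|\zeta_t^{(m)}\|_{\mathbf H}^2=\gamma^2\sum_{s<t}\omega(t,s)\operatorname{tr}\big(\mathbf H\mathbf D^{2(t-1-s)}\mathbf C_s\big).\tag{A.4}$$
Averaging $\eta_t^{(m)}$ over $m$ and $t$, and using $2\mathcal E=\mathbb E\|\bar w-w^*\|^2_{\mathbf H}$, we also get
$$2\mathcal E(\gamma)=\Big\|\frac1N\sum_{t<N}\mathbf D^tw^*\Big\|_{\mathbf H}^2+\frac{\gamma^2}{nN}\sum_{s<RK}\operatorname{tr}\Big(\mathbf H\Big(\sum_{l<RK-s}\mathbf D^l\Big)^2\mathbf C_s\Big).\tag{A.5}$$

It remains to bound $\mathbf C_t$. Dropping indices, write
$$\xi=(\mathbf H-x\otimes x)\zeta+\big[(x\otimes x-\mathbf H)\mathbf D^tw^*+\epsilon x\big].$$
The two summands are uncorrelated, because $\zeta$ is centered and independent of $(x,\epsilon)$. With $\mathbf Z=\mathbb E[\zeta\otimes\zeta]$, the first has covariance $\mathbf M(\mathbf Z)-\mathbf H\mathbf Z\mathbf H$, and $\operatorname{tr}(\mathbf H\mathbf Z)=\Delta_t$.

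In case a), the first covariance is at most $\tau\Delta_t\mathbf H$ and the second is at most $2(\tau b_t+\sigma^2)\mathbf H$. So $\mathbf C_t\preceq u_t\mathbf H$ for $u_t=2\sigma^2+2\tau b_t+\tau\Delta_t$.

In case b), the two terms inside the bracket are uncorrelated as well. So $\mathbf C_t\succeq u_t\mathbf H$ for $u_t=\sigma^2+\theta b_t+\theta\Delta_t$.

Inserting these bounds in (A.4) gives the recursions. Inserting them in (A.5) and using (A.2) and $RK\ge N/2$ gives the risk bounds. ∎

#### A.1.2 Upper Bound

*Proof of Theorem 3.5.* Take $u_t$ from Lemma A.1 a) and let $f_t=2\sigma^2+2\tau b_t$. By (A.3), $\sum_{t<RK}f_t\le2N(\sigma^2+\tau S)$.

Write $\mu=\mu_{4\tau}$, $\nu=\nu_{4\tau}$ and $\Gamma=((1+\mu)/(1+\nu))^{K-1}$. For $t=rK+i$ with $r<R$ and $i<K$, put
$$h_t=(1+\nu)^{rK}(1+\mu)^i.$$
Then $1\le h_t\le\Lambda_{4\tau}$ and $(1+\nu)^t\le h_t\le\Gamma(1+\nu)^t$. For $s<t$ in the same round, $h_s/h_t=(1+\mu)^{s-t}$. In different rounds, $h_s/h_t\le\Gamma(1+\nu)^{s-t}$. By (A.1) and Definition 3.4,
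$$\tau\sum_{s<t<RK}\omega(t,s)\kappa(t-1-s)\frac{h_s}{h_t}\le\tau\psi(\mu)+\frac{\tau\Gamma\psi(\nu)}M\le\frac12\qquad\text{for each fixed }s.$$
Divide the recursion by $h_t$ and sum over $t$. This gives $\sum u_t/h_t\le\sum f_t+\frac12\sum u_t/h_t$. Hence $\sum u_t\le2\Lambda_{4\tau}\sum f_t$, which proves the first bound.

For (3.2), sum the recursion without weights. Since $\omega\le1$ and $\hat\kappa(0)\le\gamma\operatorname{tr}\mathbf H$, we obtain $(1-\gamma\tau\operatorname{tr}\mathbf H)\sum u_t\le\sum f_t$. ∎

*Proof of Proposition 3.6.* Monotonicity of $z\psi(z)$ gives
$$\psi(cz)\ge\psi(z)/c\qquad(c\ge1).\tag{A.6}$$
If $c=a\psi(1/(K-1))>1$, then (A.6) gives $\mu_a\ge c/(K-1)$, so $\Lambda_a\ge c$.

Next, $a\psi(\nu_a)\le M$ because $\nu_a\le\mu_a$. If $c=a\psi(1/(RK-1))/M>1$, then (A.6) gives $\nu_a\ge c/(RK-1)$. Hence $\Lambda_a\ge(1+\nu_a)^{RK-1}\ge c$.

Conversely, let $a\rho\le1/e$. Then $\mu_a\le1/(K-1)$, so $(1+\mu_a)^{K-1}\le e$. Definition 3.4 now gives $\nu_a\le1/(RK-1)$, and therefore $\Lambda_a\le e^2$. ∎

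### A.2 Proofs Lower Bound

We use Chebyshev's sum inequality: two nonincreasing sequences of length $J$ satisfy $\sum a_lb_l\ge J^{-1}\sum a_l\sum b_l$. We also use, for $z>0$ and integers $J\ge1$,
$$(1+z/2)^{J-1}\le\frac1J\sum_{i<J}(1+z)^i=\frac{(1+z)^J-1}{Jz}\le(1+z)^{J-1}.\tag{A.7}$$
The left inequality is Jensen's, since the middle expression equals $\int_0^1(1+sz)^{J-1}ds$.

**Lemma A.2.** Let $z\ge0$ and $g_0\ge\dots\ge g_{J-1}\ge0$. If $U_i\ge g_i+\sum_{l<i}z(1+z)^{i-1-l}g_l$ for all $i<J$, then
$$\sum_{i<J}(1-i/J)^2U_i\ge\tfrac16(1+z/4)^{J-1}\sum_{l<J}g_l .$$

*Proof.* Let $\pi_0=1$ and $\pi_t=z(1+z)^{t-1}$ for $t\ge1$, so that $\sum_{t\le i}\pi_t=(1+z)^i$. The left side is at least $\sum_lg_lW_l$, where
$$W_l=\sum_{t<J-l}\pi_t\Big(1-\frac{l+t}J\Big)^2$$
is nonincreasing in $l$. Moreover,
$$J^2\sum_lW_l=\sum_{i<J}(J-i)^2(1+z)^i\ge\sum_{i<J}\binom{J+1-i}2(1+z)^i=\sum_{k<J}\binom{J+2}{k+3}z^k.$$
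The last step uses $\sum_i\binom ik\binom{J+1-i}2=\binom{J+2}{k+3}$. Finally,
$$\binom{J+2}{k+3}=\binom{J-1}k\frac{J(J+1)(J+2)}{(k+1)(k+2)(k+3)}\ge\binom{J-1}k\frac{J^3}{6\cdot4^k}.$$
Thus $J^{-1}\sum_lW_l\ge\frac16(1+z/4)^{J-1}$, and Chebyshev's inequality completes the proof. ∎

**Proposition A.3 (Lower Bound Amplification).** Let $f_t\ge0$ be nonincreasing, and suppose that
$$u_t\ge f_t+\theta\sum_{s<t}\omega(t,s)\kappa(t-1-s)u_s\qquad(t<RK).$$
Then
$$\sum_{t<RK}\Big(1-\frac t{RK}\Big)^2u_t\ge\frac{\Lambda_{\theta/16}}{36}\sum_{t<RK}f_t .$$

*Proof.* By induction, $u$ dominates the solution of the recursion with equality, so we may assume equality. Put $a=\theta/16$, $\mu=\mu_a$ and $\nu=\nu_a$.

We work in $\ell^2$ with the coordinatewise order. Let
$$p=(\sqrt\theta\,\gamma\lambda_j)_j,\qquad Q=\operatorname{diag}(q_j),\qquad P=Q+p\otimes p.$$
Both operators are self-adjoint and preserve the order, and $\langle p,Q^tp\rangle=\theta\kappa(t)$. For $z>0$ let $\varphi_z=(1+z-Q)^{-1}p\ge0$. By (A.1) and direct computation,
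$$\langle p,\varphi_z\rangle\ge8a\psi(z),\qquad P\varphi_z=(1+z)\varphi_z+(\langle p,\varphi_z\rangle-1)p,\qquad p\ge z\varphi_z.\tag{A.8}$$

*Step 1: growth without averaging.* We claim that
$$\langle p,P^ip\rangle\ge8\mu(1+8\mu)^i\qquad(i\ge0).\tag{A.9}$$
This is trivial if $\mu=0$. Otherwise $a\psi(\mu)=1$. For $z=8\mu$, (A.6) and (A.8) give $\langle p,\varphi_z\rangle\ge1$ and $P\varphi_z\ge(1+z)\varphi_z$. Therefore $\langle p,P^ip\rangle\ge z\langle p,P^i\varphi_z\rangle\ge z(1+z)^i$.

*Step 2: within a round.* Define
$$X_r=\frac1M\sum_{s<rK}u_sQ^{rK-1-s}p\ge0,\qquad g_{r,i}=f_{rK+i}+\langle p,Q^iX_r\rangle.$$
Let $F_r=\sum_{i<K}f_{rK+i}$ and $G_r=\sum_{i<K}g_{r,i}$. Note that $g_{r,i}$ is nonincreasing in $i$, and $F_r$ is nonincreasing in $r$.

Fix $r$ and let $Y_i=\sum_{l<i}u_{rK+l}Q^{i-1-l}p$. The recursion reads $u_{rK+i}=g_{r,i}+\langle p,Y_i\rangle$. Thus $Y_{i+1}=PY_i+g_{r,i}p$, and
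$$Y_i=\sum_{l<i}g_{r,l}P^{i-1-l}p,\qquad X_{r+1}=Q^KX_r+\frac1MY_K.\tag{A.10}$$
By (A.9), Lemma A.2 applies with $J=K$ and $z=8\mu$. It yields
$$\sum_{i<K}(1-i/K)^2u_{rK+i}\ge\tfrac16(1+\mu)^{K-1}G_r.\tag{A.11}$$

*Step 3: across rounds.* Let $\beta=1+4\nu$ and $\bar z=\beta^K-1$. We claim that
$$G_r\ge F_r+\sum_{l<r}\bar z(1+\bar z)^{r-1-l}F_l.\tag{A.12}$$
This is trivial if $\nu=0$, so let $\nu>0$. Then $\mu\ge\nu>0$, and by continuity
$$a\psi(\nu)=M\Big(\frac{1+\nu}{1+\mu}\Big)^{K-1},\qquad a\psi(\nu)\ge a\psi(\mu)=1.$$
Put $\varphi=\varphi_{4\nu}$ and $\delta=\langle p,\varphi\rangle-1$. By (A.6) and (A.8), $\delta\ge2a\psi(\nu)-1\ge a\psi(\nu)$.

The numbers $c_i=\langle\varphi,P^ip\rangle$ satisfy $c_0=1+\delta$ and $c_{i+1}=\beta c_i+\delta\langle p,P^ip\rangle$. By (A.9) and induction, $c_i\ge\delta(1+8\mu)^i$. Now (A.10), Chebyshev's inequality and (A.7) give
$$\frac{\langle\varphi,Y_K\rangle}M\ge\frac\delta M\sum_{l<K}g_{r,l}(1+8\mu)^{K-1-l}\ge\Big(\frac{(1+\nu)(1+4\mu)}{1+\mu}\Big)^{K-1}G_r\ge\beta^{K-1}G_r .$$
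The last step holds because $(1+4s)/(1+s)$ increases in $s$ and $\mu\ge\nu$. With $\Phi_r=\langle\varphi,X_r\rangle$, we conclude that
$$\Phi_{r+1}\ge\langle\varphi,Q^KX_r\rangle+\beta^{K-1}G_r.\tag{A.13}$$

On the other hand,
$$(\beta^K-Q^K)\varphi=\sum_{l<K}\beta^{K-1-l}Q^lp\le\beta^{K-1}\sum_{l<K}Q^lp.$$
Pairing this with $X_r\ge0$ gives
$$\beta^K\Phi_r-\langle\varphi,Q^KX_r\rangle\le\beta^{K-1}(G_r-F_r).\tag{A.14}$$
From (A.13) and (A.14) we get $\Phi_{r+1}\ge\beta^K\Phi_r+\beta^{K-1}F_r$. As $\Phi_0=0$,
$$\Phi_r\ge\beta^{K-1}\sum_{l<r}(1+\bar z)^{r-1-l}F_l.$$
Since $\langle\varphi,Q^KX_r\rangle\le\Phi_r$, (A.14) also gives $G_r-F_r\ge\bar z\beta^{1-K}\Phi_r$. This proves (A.12).

*Step 4: conclusion.* For $r<R$ and $i<K$ we have $1-\frac{rK+i}{RK}\ge(1-\frac rR)(1-\frac iK)$. Use (A.11), and then apply Lemma A.2 to (A.12) with $J=R$:
$$\sum_{t<RK}\Big(1-\frac t{RK}\Big)^2u_t\ge\frac{(1+\mu)^{K-1}}6\sum_{r<R}\Big(1-\frac rR\Big)^2G_r\ge\frac{(1+\mu)^{K-1}(1+\bar z/4)^{R-1}}{36}\sum_{r<R}F_r.$$
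By convexity, $1+\bar z/4=\frac34+\frac14(1+4\nu)^K\ge(1+\nu)^K$. ∎

*Proof of Theorem 3.9.* The sequence $f_t=\sigma^2+\theta b_t$ is nonincreasing. By (A.3) and $RK\ge N/2$, its sum is at least $\frac N4(\sigma^2+\theta S)$. Combine Lemma A.1 b) with Proposition A.3, noting that $32\cdot36\cdot4=4608$. ∎

*Proof of Corollary 3.10.* Assumption 3.2 forces $\tau\ge1$, so $c\le1$. Replacing $\gamma$ by $c\gamma$ multiplies $B$, $S$, $V$ and $\psi(z)$ by at most $c^{-2}$, $c^{-1}$, $1$ and $c$, respectively. Both $\mu_a$ and $\nu_a$ are monotone in the function $a\psi$. Hence $\Lambda_{4\tau}(c\gamma)\le\Lambda_1(\gamma)$ and $\Lambda_1(c\gamma)\le\Lambda_{\theta/16}(\gamma)$. Apply Theorems 3.5 and 3.9. ∎

### A.3 Proofs Rates of Convergence

By Corollary 3.10 it suffices to estimate $\mathcal F$. Write $\mu=\mu_1$, $\nu=\nu_1$ and $\Lambda=\Lambda_1$. In both models $S\le1$ on $W$. Definition 3.4 gives
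$$\psi(1/N)(1+\mu)^{K-1}\le M\quad\Longrightarrow\quad\nu\le1/N\quad\Longrightarrow\quad\Lambda\le e(1+\mu)^{K-1}.\tag{A.15}$$

*Proof of Corollary 3.11.* Since $\operatorname{tr}\mathbf H=2$ and $\lambda_1=1/\tilde d$,
$$\frac{\gamma^2}{\tilde dz+\gamma}\le\psi(z)\le\frac{2\gamma^2}{\tilde dz+\gamma}.$$
By (A.7) and the definition of $\chi$,
$$(1+\chi/2)^{K-1}\le\frac M{\tilde d\chi RK}\le(1+\chi)^{K-1}.\tag{A.16}$$

*Upper bound.* Letting $\gamma\to0$ gives the bound $1/\tilde d$. Now take $\gamma=\frac12\min\{\gamma_*,\sqrt n/N\}$. Then $T\le\sqrt n$, so $V\le2\tilde d/n$. Also $B\le\tilde d/T^2+1/n$ on $W$.

If $\gamma\le\frac12$, then $\psi(0)\le1$ and $\Lambda=1$. Otherwise $\gamma_*>1$, so $4\gamma^2\le\tilde d\chi$ and $\mu\le2\gamma^2/\tilde d\le\chi/2$. Then (A.16) gives
$$(1+\mu)^{K-1}\le\frac M{2\gamma^2N}=\frac n{2T^2}.$$
As $\psi\le2\gamma$ and $\gamma N\ge1$, (A.15) applies and yields $V\Lambda\lesssim\tilde d/T^2$. In both cases $\mathcal F\lesssim\tilde d/n+\tilde d/(\gamma_*N)^2$.

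*Lower bound.* Let $w^*=v_1$. If $T\le\tilde d$, then $B=1/\tilde d\ge\tilde d/n$, which suffices. If $T>\tilde d$, then $B=\tilde d/T^2$ and $V\ge\tilde d/n$, which suffices when $\gamma\le2\gamma_*$.

In the remaining case $2\gamma_*<\gamma\le\tilde d$, so $\gamma_*^2=\max\{1,\tilde d\chi\}$. Hence
$$\mu\ge\frac{\gamma^2-\gamma}{\tilde d}\ge\frac{\gamma^2}{2\tilde d}\ge\chi.$$
By (A.16), $\Lambda\ge M/(\gamma_*^2N)$, and so $V\Lambda\ge\tilde d/(\gamma_*N)^2$.

*Thresholds.* The rate $\tilde d/n$ holds if $\gamma_*^2\gtrsim M^2/n$. This condition is also necessary when $\tilde d=o(\sqrt n)$. It is automatic for $M\lesssim\sqrt n$. Put $u=M/(\tilde dR)$, so that $M^2/n\simeq\tilde du/K$. For $M/\sqrt n\to\infty$, the condition becomes $M\lesssim\tilde d\sqrt n$ and $K\chi\gtrsim u$.

For $K=1$ we have $K\chi=u$. Since $K((1+u)^{1/K}-1)$ decreases in $K$,
$$\log(1+u)\le K\chi\le2\sqrt u\qquad(K\ge2).\tag{A.17}$$
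So for $K\ge2$, $K\chi\gtrsim u$ is equivalent to $u\lesssim1$. ∎

*Proof of Corollary 3.12.* Let $T_n=n^{\alpha/(1+\alpha)}$. On $W$ we have $B\le1/T$. Since $\alpha>\frac12$, comparison with an integral gives $V\lesssim T^{1/\alpha}/n$.

Conversely, $V\gtrsim\min\{T,T_n\}^{1/\alpha}/n$ for $T\ge1$. For $T\le T_n$, the target $v_j$ with $j=\lceil T^{1/\alpha}\rceil\le d$ has $B=\lambda_j\gtrsim\min\{1,1/T\}$. Hence, for every $\gamma$,
$$\sup_W\mathcal F\gtrsim1/T_n+\min\{1,1/T\}.\tag{A.18}$$

a) The lower bound follows from (A.18) and $T\le N$. For the upper bound, take $\gamma=\min\{1,T_n/N\}/\operatorname{tr}\mathbf H$. Then $\Lambda=1$ and $\mathcal F\lesssim1/T$.

b) Put
$$T_0=RK^\alpha,\qquad\Omega=n/T_0^{1+1/\alpha},\qquad\gamma_*=(\min\{K,\ell\}/K)^{1-\alpha},\qquad T_*=\gamma_*N.$$
Then $e^\ell=e+\Omega$ and $1\le T_0\le T_*\le2T_0\ell$. The claim is $\mathcal E^*(W)\simeq1/T_1$, where $T_1=\min\{T_*,T_n\}\ge1$.

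*Upper bound.* We have
$$T_1^{1+1/\alpha}e^{\ell/2}\lesssim n.\tag{A.19}$$
For $\Omega\le1$ this follows from $T_1\le T_n$. For $\Omega>1$, the left side is at most $8n\ell^3e^{\ell/2}/\Omega\lesssim n$. Also
$$\psi(z)\le\int_0^\infty\min\{\gamma s^{-\alpha},\gamma^2s^{-2\alpha}/z\}\,ds\lesssim\gamma^{1/\alpha}z^{1-1/\alpha},$$
so $\mu\lesssim\gamma^{1/(1-\alpha)}$.

Take $\gamma=cT_1/N$ with a small constant $c=c(\alpha)$. Then $\mu\le\ell/(2K)$, so $(1+\mu)^{K-1}\le e^{\ell/2}$. By (A.19),
$$\psi(1/N)\,e^{\ell/2}\lesssim(cT_1)^{1/\alpha}e^{\ell/2}/N\lesssim c^{1/\alpha}M.$$
For small $c$, (A.15) gives $\Lambda\le e^{1+\ell/2}$. Using (A.19) once more, $\mathcal F\lesssim1/T_1$.

*Lower bound.* By (A.18) we may assume $T_*<T_n$ and $4\gamma_*<\gamma\le1$. Then $z:=4\ell/K<1$, $K>4$ and $\gamma_*=(z/4)^{1-\alpha}$.

Let $J=\lceil2/z\rceil$, so that $J\le4/z\le K\le d$. For $j\le J$,
$$\gamma\lambda_j\ge4(z/4)^{1-\alpha}(z/4)^\alpha=z.$$
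Each such $j$ contributes at least $z/2$ to $\psi(z)$. Thus $\psi(z)\ge1$ and $\mu\ge z$. It follows that
$$\Lambda\ge(1+z)^{K-1}\ge e^{zK/4}=e^\ell\ge\Omega.$$
Therefore $V\Lambda\gtrsim T_0^{1/\alpha}\Omega/n=1/T_0\ge1/T_*$. ∎

## B PROOFS SECTION 4 (COMPARISON OF LOCAL SGD AND MINIBATCH SGD)

*Proof of Theorem 4.1.* Primes denote the minibatch quantities. In particular, $N'=R+1$ and $n'=MK(R+1)\in[n,2n]$.

a) Let $A=\max\{1,\operatorname{sr}(\mathbf H)/K\}$. Given $\gamma'\le1/\lambda_1$, put $\gamma=s\gamma'$ with $s=1/(3K\sqrt A)$. Then $T'/(6\sqrt A)\le T\le T'$. Hence
$$B\le36AB',\qquad S\le6\sqrt A\,S',\qquad V\le2V'.$$
From $\psi(z)\le\gamma^2\operatorname{tr}(\mathbf H^2)/z$ we get
$$\nu\le\mu\le\gamma^2\operatorname{tr}(\mathbf H^2)\le1/K,$$
so $(1+\mu)^{K-1}\le e$.

For minibatch SGD, $\Lambda'=(1+\nu')^{R-1}$ and $\psi'(\nu')\le MK$, where $\psi'$ is the function $\psi$ at stepsize $\gamma'$. By homogeneity, $\psi(s\nu')=s\psi'(\nu')\le M/3$. Definition 3.4 then gives $\nu\le s\nu'$. As $K\nu\le1$,
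$$(1+\nu)^K\le e^{K\nu}\le1+2K\nu\le1+\nu'.$$
Thus $\Lambda\le e\Lambda'$ and $\mathcal F(\gamma)\lesssim A\,\mathcal F'(\gamma')$. Take the infimum over $\gamma'$ and apply Corollary 3.10 to both algorithms.

b) Take $R=K\tilde d$ and $M=\tilde d^3$. Use the Gaussian spiked model with $d=\tilde d+2n$, $w^*=v_1$ and $\sigma=1$. Then $n\ge\tilde d^2R^2$ and
$$\operatorname{sr}(\mathbf H)=\tilde d+\frac{\tilde d^2}{2n}\in[\tilde d,\tilde d+1].$$
Corollary 3.11 applies to both algorithms.

For minibatch SGD, $\chi'=\tilde d$ and $\gamma_*'=\tilde d$. Hence $\mathcal E^*_{\rm mb}\lesssim1/(\tilde dR^2)$.

For local SGD, $\chi=(1+u)^{1/K}-1$ with $u=\tilde d/K\ge1$. By (A.17), $\tilde d\chi\ge K\chi\ge\log2$. Hence $\gamma_*^2\lesssim\tilde d\chi$ and $1/(\chi K^2R^2)\lesssim1/\tilde d$. It follows that $\mathcal E^*_{\rm loc}\gtrsim1/(\chi K^2R^2)$, and so
$$\frac{\mathcal E^*_{\rm loc}}{\mathcal E^*_{\rm mb}}\gtrsim\frac u{K\chi}.$$
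Finally, $K\chi\le2\sqrt u$ by (A.17). If $K\ge\log(1+u)$, then $K\chi\le2\log(1+u)$, because $e^s-1\le2s$ on $[0,1]$. ∎
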